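\documentclass[11pt]{article}
\usepackage[a4paper,centering,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{hyperref}
\hypersetup{colorlinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\allowdisplaybreaks

\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\LOCG}{LOCG}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
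\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_*}

\title{Sharp and Cluster Robust Local Convergence Rates of\\
Extended Block LOBPCG for Hermitian Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benner and Liang proved a local two-step estimate for the single-vector extended LOBPCG method, applied to Hermitian matrix polynomials that have a Rayleigh quotient, and asked for a block analogue.
We prove one for every block size and Krylov degree, assuming that the wanted eigenvalues are separated from the others.
Each eigenpair obtains its own Chebyshev factor, determined by a deflated condition number, provided that the preconditioner is projected against the current block.
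No projection is needed if the block size or the Krylov degree is one.
Multiple eigenvalues are allowed, and the resulting multi-step bounds are uniform in the gaps inside the block.
For definite matrix pairs with an exact shift-and-invert preconditioner, we also prove a two-step bound without remainder term.
Finally, for every block size at least two and every Krylov degree, the factor is shown to be the exact worst-case asymptotic rate, even for starts arbitrarily close to the solution.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $F(\lambda)$ be an $n\times n$ Hermitian matrix polynomial and $\cI=(\lambda_-,\lambda_+)$ an interval such that
\begin{equation}\label{eq:ass}
F(\lambda_-)\prec0,\qquad
x^{\HH}F'(\mu)x>0\quad\text{whenever } x\ne0,\ \mu\in\cI,\ x^{\HH}F(\mu)x=0.
\end{equation}
Then $x^{\HH}F(\mu)x$ has at most one zero in $\cI$, the Rayleigh quotient of $x$.
A \emph{Ritz pair} of a subspace $\cZ$ consists of $\rho\in\cI$ and $0\ne x\in\cZ$ with $F(\rho)x\perp\cZ$.
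We list the Ritz values, with geometric multiplicity, as $\rho_1(\cZ)\le\rho_2(\cZ)\le\cdots$.
For $\cZ=\mathbb C^n$ they are the eigenvalues $\lambda_1\le\dots\le\lambda_\ell$ of $F$ in $\cI$, and we put $\lambda_{\ell+1}=\lambda_+$.
The main instances are definite matrix pairs and hyperbolic quadratic polynomials.

Knyazev's locally optimal block preconditioned conjugate gradient method (LOBPCG) \cite{knya01} computes the $p$ smallest eigenvalues by repeated Rayleigh--Ritz projection.
It was adapted to the two instances in \cite{krps14} and \cite{lili15}.
Its extended form $\LOCG(p,m)$, or LOBPeCG, searches Krylov subspaces of degree $m$.
With $\cT_k$ the Chebyshev polynomial of the first kind, define
\begin{equation}\label{eq:eta}
\eta(m,\kappa)=\cT_{2m}\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^{-1}=\frac{2}{\Delta^{2m}+\Delta^{-2m}},
\qquad \Delta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \eta(m,1)=0.
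\end{equation}
Benner and Liang \cite[Theorems~2.4, 3.1 and 3.2]{beli20}, who write $n_b,m_e$ for $p,m$, treat $p=1$.
For a simple $\lambda_1$ and a fixed preconditioner $K\succ0$, they obtain in both instances the local estimate
\begin{equation}\label{eq:BL}
\rho_{i+1}-\lambda_1\le\eta(m,\kappa)^2(\rho_{i-1}-\lambda_1)+O\bigl((\rho_{i-1}-\lambda_1)^{3/2}\bigr),
\end{equation}
where $\kappa$ is the ratio of the extreme positive eigenvalues of $-KF(\lambda_1)$.
They assume that $K^{1/2}F'(\lambda_1)K^{1/2}$ is positive definite on the search subspaces, and they leave the block case open.

Their analysis builds on that of Ovtchinnikov, who dealt with $m=1$ and pairs $\lambda B-A$, $B\succ0$, for one vector \cite{ovtc08a} and for blocks \cite{ovtc08b}.
For such pairs, LOBPCG also inherits the bounds for preconditioned gradient iterations.
These include nonasymptotic bounds \cite{neym12,nezh14} and cluster robust bounds \cite{ovtc06,zhne23}, but they show no gain from the previous iterate.
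Quasi-optimality of locally optimal restarting is studied in \cite{wuxs17}, and an accelerated rate for a different iteration is proved in \cite{shch23}.
Most recently, Shen and Liang \cite{shli25} considered several extensions of LOBPCG.
Their block estimates concern $m=1$ and contain quantities that depend on the iterates.
For $p=1$ they state a factor smaller than the one in \eqref{eq:BL}; Remark~\ref{rk:SL} explains why that statement cannot hold as written.

Our results are as follows.
Here $\cX_i$ is the $i$th block iterate, $\rho_{i;j}$ are its Ritz values, and $\varepsilon_i=\max_{j\le p}(\rho_{i;j}-\lambda_j)$.
\begin{enumerate}
\item \emph{Block rates} (Theorem~\ref{thm:rate}).
Let $\lambda_p<\lambda_{p+1}$, and let $K\succ0$ be projected against the current block; this is unnecessary if $p=1$ or $m=1$.
Near the solution, for each $j\le p$,
\[
\rho_{i+1;j}-\lambda_j\le\bigl(\eta_j^2+O(\sqrt{\varepsilon_{i-1}})\bigr)(\rho_{i-1;j}-\lambda_j),\qquad \eta_j=\eta(m,\kappa_j).
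\]
The condition number $\kappa_j$ is taken after deflating all $p$ wanted eigenvectors.
For $F(\lambda)=\lambda I-A$ and $K=I$ it equals $(\lambda_n-\lambda_j)/(\lambda_{p+1}-\lambda_j)$.
The case $p=1$ is \eqref{eq:BL} without the definiteness assumption on the search subspaces.
Moreover, for small $\varepsilon_0$, every eigenvector $u$ for $\lambda_j$ satisfies $\dist(u,\cX_i)^2\le C\eta_j^i\dist(u,\cX_0)^2$.
In this last bound, neither $C$ nor the required smallness depends on the gaps among $\lambda_1,\dots,\lambda_p$.
\item \emph{No remainder} (Theorem~\ref{thm:exact}).
For definite pairs with an exact shift-and-invert preconditioner, a two-step bound with a factor of the form $\eta(m,\kappa)^2$ holds exactly, as soon as $\rho_{i-1;j}$ is below the eigenvalue $\lambda_{j+1}$.
\item \emph{Optimality} (Theorem~\ref{thm:sharp}).
For all $p\ge2$, $m\ge1$, $j\le p$ and $\kappa_j>1$, there is a definite pair with starts arbitrarily close to the solution for which every step after the first reduces $\rho_{i;j}-\lambda_j$ by a factor arbitrarily close to $\eta_j$.
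\end{enumerate}
The upper bounds do not use the line search identities of \cite{ovtc08a,beli20}.
They come from a trial vector modelled on $\cT_{2m}=2\cT_m^2-1$.
Its coefficients do not depend on the iterates, so it can be applied to a whole subspace at once.

Section~\ref{sec:frame} contains the algorithm and its local analysis.
Section~\ref{sec:appl} turns to the two instances, Section~\ref{sec:ex} constructs the extremal examples, and Section~\ref{sec:concl} concludes.
Appendices~\ref{app:A} and~\ref{app:B} supply the facts on Ritz vectors and the perturbation estimates.

\subparagraph{Notation.}
$\|\cdot\|$ is the Euclidean or spectral norm, $\dist$ is the Euclidean distance, and $X^\dagger$ is the Moore--Penrose inverse.
We put $\cK_m(M,x)=\subspan\{x,Mx,\dots,M^mx\}$ and
\[
\Phi(\mu,\rho)=\frac{F(\mu)-F(\rho)}{\mu-\rho},\qquad \Phi(\rho,\rho)=F'(\rho).
\]
Ritz vectors $x_1,x_2,\dots$ of a subspace are taken of unit length, and those sharing a Ritz value $\rho$ are taken $F'(\rho)$-orthogonal.
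Thus
\begin{equation}\label{eq:orth}
x_l^{\HH}\Phi(\rho_l,\rho_k)x_k=0\qquad(l\ne k).
\end{equation}
For $X=[x_1,\dots,x_k]$ with range $\cX$, set
\begin{equation}\label{eq:Pi}
W_{\cX}(\mu)=[\Phi(\mu,\rho_1)x_1,\dots,\Phi(\mu,\rho_k)x_k],\qquad
\Pi_{\cX}(\mu)=I-X\bigl(W_{\cX}(\mu)^{\HH}X\bigr)^{-1}W_{\cX}(\mu)^{\HH}.
\end{equation}
By Lemma~\ref{lm:basis} the inverse exists wherever we use it, and $\Pi_{\cX}(\mu)$ is a projection with kernel $\cX$.
The eigenvectors $U=[u_1,\dots,u_p]$ are normalized in the same way, and $\cU$ is their span.

\section{Generic Block LOBPeCG Framework}\label{sec:frame}
Fix $K\succ0$.
We consider Algorithm~\ref{alg}, which is \cite[Algorithm~2.1]{beli20}, in two versions:
\[
\text{\emph{plain}: } K_{i;j}=K,\qquad\qquad
\text{\emph{deflated}: } K_{i;j}=\Pi_{\cX_i}(\rho_{i;j})\,K\,\Pi_{\cX_i}(\rho_{i;j})^{\HH}.
\]
Projected preconditioners are familiar from Jacobi--Davidson methods; see \cite{szxu16} for nonlinear Hermitian problems.
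The residual $r=F(\rho_{i;j})x_{i;j}$ is orthogonal to $\cX_i$, so $K_{i;j}r\in Kr+\cX_i$ in both versions.
Hence $Kr\in\cZ_i$, and the versions coincide for $m=1$.

\begin{algorithm}[ht]
\caption{$\LOCG(p,m)$}\label{alg}
\begin{algorithmic}[1]
\State choose a $p$-dimensional $\cX_0$ that has $p$ Ritz pairs $(\rho_{0;j},x_{0;j})$, and put $\cX_{-1}=\{0\}$;
\For{$i=0,1,\dots$}
\State $\cZ_i=\sum_{j=1}^p\cK_m\bigl(K_{i;j}F(\rho_{i;j}),x_{i;j}\bigr)+\cX_{i-1}$;
\State let $(\rho_{i+1;j},x_{i+1;j})$, $1\le j\le p$, be the first $p$ Ritz pairs of $\cZ_i$;
\State $\cX_{i+1}=\subspan\{x_{i+1;1},\dots,x_{i+1;p}\}$;
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout this section we assume $\rho_{0;p}<\lambda_{p+1}$, so that $\lambda_p<\lambda_{p+1}$.
Choose any $\nu\in(\lambda_p,\lambda_{p+1})$ and put $\cJ=[\lambda_1,\nu]$.
By \eqref{eq:ass} and compactness there is $L\ge1$ such that, for $\mu\in\cJ$ and $\|x\|=1$,
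\begin{equation}\label{eq:L}
\begin{gathered}
\|F(\mu)\|,\ \|F'(\mu)\|,\ \|F''(\mu)\|,\ \|K\|,\ \|K^{-1}\|,\ \nu-\lambda_1,\ (\nu-\lambda_p)^{-1}\le L,\\
x^{\HH}F'(\mu)x+L\,|x^{\HH}F(\mu)x|\ge1/L.
\end{gathered}
\end{equation}
Unless stated otherwise, \emph{the constants in $O(\cdot)$ and the meaning of ``sufficiently small'' depend only on $L$, $p$ and $m$.}
Note that \eqref{eq:L} involves neither $n$ nor the gaps among $\lambda_1,\dots,\lambda_p$.

\begin{theorem}\label{thm:conv}
If $\rho_{0;p}<\lambda_{p+1}$, then in both versions $\cX_i\to\cU$, and $\rho_{i;j}$ decreases to $\lambda_j$ for every $j\le p$.
\end{theorem}
\begin{proof}
Take $\nu>\rho_{0;p}$.
By Lemma~\ref{lm:inertia}, $\lambda_j\le\rho_{i+1;j}\le\rho_{i;j}$, so $\delta_i=\max_j(\rho_{i;j}-\rho_{i+1;j})\to0$.
Let $r=F(\rho_{i;j})x_{i;j}$.
Lemma~\ref{lm:res} with $z=Kr\in\cZ_i$ gives $r^{\HH}Kr=O(\sqrt{\delta_i})\|Kr\|$, so $r\to0$.
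By \eqref{eq:distres} and Lemma~\ref{lm:basis}, $\cX_i\to\cU$.
Since $F(\lambda_j)\succeq0$ on $\subspan\{u_1,\dots,u_j\}$, Lemma~\ref{lm:inertia}(c) gives $\rho_{i;j}\to\lambda_j$.
\end{proof}

To obtain a rate, we first attach an error vector to each eigenvector (Lemma~\ref{lm:local}).
We then convert a one-step polynomial bound into a two-step bound (Theorem~\ref{thm:compare}), and finally insert Chebyshev polynomials (Theorem~\ref{thm:rate}).

Fix $\lambda\in\{\lambda_1,\dots,\lambda_p\}$ and write
\[
H=-F(\lambda),\qquad P=\Pi_{\cU}(\lambda),\qquad \cV=P\,\mathbb C^n,\qquad \widehat H=P^{\HH}HP,\qquad \ip{y}{z}=y^{\HH}\widehat Hz.
\]
By Lemma~\ref{lm:coercive}, the decomposition $\mathbb C^n=\cU\oplus\cV$ is $H$-orthogonal, and the seminorm $\|z\|_*=\ip zz^{1/2}$ is uniformly equivalent to $\|z\|$ on $\cV$.
In particular,
\begin{equation}\label{eq:Hv}
\widehat Hv=Hv\qquad(v\in\cV).
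\end{equation}
Put $\widehat K=K$ in the plain version and $\widehat K=PKP^{\HH}$ in the deflated one.
Let $\pi$ be a real polynomial of degree at most $m$ with $\pi(0)=1$, and put
\[
R=\pi(\widehat KH),\qquad\text{so that}\qquad R^{\HH}H=HR.
\]
In statements that involve $\pi$, constants may also depend on a bound for its coefficients.

We follow the vector of $\cX_i$ that lies above a given eigenvector, as in the classical analysis of block Lanczos \cite{saad80}.
Unlike a Ritz vector, it is insensitive to clustering.

\begin{lemma}\label{lm:local}
Let $\sqrt{\varepsilon_i}\le\theta$ with $\theta$ sufficiently small, and let $Hu=0$.
\begin{enumerate}
\item[(a)] There is a unique $e_i=e_i(u)\in\cV$ with $u+e_i\in\cX_i$. It is linear in $u$, and
\[\dist(u,\cX_i)\le\|e_i\|=O(\dist(u,\cX_i)),\qquad \|e_i\|=O(\theta)\|u\|.\]
\item[(b)] If $i\ge1$, then $\ip z{e_i}=O(\theta)\|z\|\,\|e_i\|$ for all $z\in\cZ_{i-1}$.
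\item[(c)] $\cZ_i$ contains a vector $u+Re_i+O(\theta\|e_i\|)$.
\item[(d)] $\rho_{i;j}-\lambda_j=O\bigl(\sum_{k\le j}\dist(u_k,\cX_i)^2\bigr)$ for every $j\le p$.
\item[(e)] Let $J=\{j:\lambda_j=\lambda\}$. On $\ker H$, the increasingly ordered eigenvalues of the form $\|e_i(u)\|_*^2$ relative to $u^{\HH}F'(\lambda)u$ are $(1+O(\theta))(\rho_{i;j}-\lambda)$, $j\in J$.
In this item only, the constant and the threshold for $\theta$ also depend on the distance from $\lambda$ to the other eigenvalues.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:compare}
Consider either version, and suppose that for some $0\le\eta_{\rm o}<1$,
\begin{equation}\label{eq:onestep}
\|Rv\|_*^2\le\eta_{\rm o}\|v\|_*^2\qquad\text{for all }v\in\cV.
\end{equation}
Put $\eta=\eta_{\rm o}/(2-\eta_{\rm o})$.
If $i\ge1$ and $\varepsilon_{i-1}$ is sufficiently small, then
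\begin{align}
\|e_{i+1}(u)\|_*^2&\le\bigl(\eta^2+O(\sqrt{\varepsilon_{i-1}})\bigr)\|e_{i-1}(u)\|_*^2&&\text{for all $u\in\ker H$},\label{eq:vec}\\
\rho_{i+1;j}-\lambda_j&\le\bigl(\eta^2+O(\sqrt{\varepsilon_{i-1}})\bigr)(\rho_{i-1;j}-\lambda_j)&&\text{for all $j$ with $\lambda_j=\lambda$}.\label{eq:val}
\end{align}
In \eqref{eq:val}, but not in \eqref{eq:vec}, the constant and the threshold also depend on the distance from $\lambda$ to the other eigenvalues.
\end{theorem}
\begin{proof}
Put $\theta=\sqrt{\varepsilon_{i-1}}$ and $a=\|e_{i-1}\|_*$.
By monotonicity, Lemma~\ref{lm:local} applies with this $\theta$ to the iterates $i-1$, $i$ and $i+1$.
Let $t\in\{i,i+1\}$ and $u+f\in\cZ_{t-1}$.
Then $f-e_t\in\cZ_{t-1}$, and (b) gives
\begin{equation}\label{eq:gal}
\ip f{e_t}=\|e_t\|_*^2+O(\theta)(\|f\|+\|e_t\|)\|e_t\|.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cea}
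\|e_t\|_*\le\|f\|_*+O(\theta)\|f\|.
\end{equation}
The choice $t=i$, $f=e_{i-1}$ shows that $\|e_i\|=O(a)$.
By (c), we may also take $t=i$ and $f=Re_{i-1}+O(\theta a)$ in \eqref{eq:gal}.
With \eqref{eq:Hv} and $R^{\HH}H=HR$ this yields
\begin{equation}\label{eq:cross}
\ip{e_{i-1}}{Re_i}=\ip{Re_{i-1}}{e_i}=\|e_i\|_*^2+O(\theta a^2).
\end{equation}
The space $\cZ_i$ contains $u+e_{i-1}$ and, by (c), a vector $u+Re_i+O(\theta a)$.
It therefore contains $u+f$ with
\[
f=(1+\eta)Re_i-\eta e_{i-1}+O(\theta a).
\]
By \eqref{eq:onestep} and \eqref{eq:cross},
\[
\|f\|_*^2\le\eta^2a^2+(1+\eta)\bigl[(1+\eta)\eta_{\rm o}-2\eta\bigr]\|e_i\|_*^2+O(\theta a^2).
\]
The bracket vanishes by the definition of $\eta$.
Now \eqref{eq:cea} with $t=i+1$ gives \eqref{eq:vec}.
This is an inequality between Hermitian forms on $\ker H$, so \eqref{eq:val} follows from (e) and the Courant--Fischer principle.
\end{proof}

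We can now state the main result.
Write $\widehat H_j$ for $\widehat H$ at $\lambda=\lambda_j$.
Let $[\gamma_j,\Gamma_j]$, with $0<\gamma_j<\Gamma_j$, contain the positive eigenvalues of $K\widehat H_j$, and put $\kappa_j=\Gamma_j/\gamma_j$.
Enlarge $L$, if necessary, so that $\gamma_j\ge1/L$ and $1+1/L\le\kappa_j\le L$.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:ass} and $\rho_{0;p}<\lambda_{p+1}$.
Let $\LOCG(p,m)$ be run in the deflated version, or in the plain version under one of the conditions
\[
p=1,\qquad m=1,\qquad KF(\lambda_j)\,\cU\subset\cU\ \text{ for all }j\le p.
\]
Put $\eta_j=\eta(m,\kappa_j)$. Then the following hold for every $j\le p$.
\begin{enumerate}
\item If $i\ge1$ and $\varepsilon_{i-1}$ is sufficiently small, then
\[
\rho_{i+1;j}-\lambda_j\le\bigl(\eta_j^2+O(\sqrt{\varepsilon_{i-1}})\bigr)(\rho_{i-1;j}-\lambda_j).
\]
Here the constant and the threshold also depend on the distance from $\lambda_j$ to the eigenvalues different from it.
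In particular, $\limsup_i(\rho_{i;j}-\lambda_j)^{1/i}\le\eta_j$.
\item There are $\varepsilon_*,C>0$, depending only on $L,p,m$, such that $\varepsilon_0\le\varepsilon_*$ implies
\[
\dist(u,\cX_i)^2\le C\,\eta_j^{\,i}\dist(u,\cX_0)^2,\qquad
\rho_{i;j}-\lambda_j\le C\,\varepsilon_0\max_{k\le j}\eta_k^{\,i}
\]
for all $i\ge0$ and all eigenvectors $u$ for $\lambda_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda=\lambda_j$.
The operator $G=PK\widehat H$ on $\cV$ is self-adjoint and positive definite for $\ip\cdot\cdot$, because $\widehat HG=\widehat HK\widehat H$.
Since $K\widehat H$ vanishes on $\cU$, the eigenvalues of $G$ are the nonzero eigenvalues of $K\widehat H$.

We claim that $PRv=\pi(G)v$ for $v\in\cV$.
In the deflated version, $\widehat KHv=Gv$.
In the plain version, $PKHv=Gv$ by \eqref{eq:Hv}, which settles the case $\deg\pi\le1$.
If $KH\cU\subset\cU$, which is automatic for $p=1$, then $PKH=PKHP$ and the claim follows for every degree.

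Take $\pi(t)=\cT_m\bigl(\frac{\Gamma_j+\gamma_j-2t}{\Gamma_j-\gamma_j}\bigr)/\tau$ with $\tau=\cT_m\bigl(\frac{\kappa_j+1}{\kappa_j-1}\bigr)$.
Its roots are at least $1/L$, so its coefficients are $O(1)$.
Then \eqref{eq:onestep} holds with $\eta_{\rm o}=\tau^{-2}$, and $\eta=1/(2\tau^2-1)=\eta_j$.
Item~1 follows from Theorems~\ref{thm:conv} and~\ref{thm:compare}.

The numbers $\eta_j$ are bounded away from $0$ and $1$ in terms of $L$ and $m$.
Since $\varepsilon_i\le\varepsilon_0$, for small $\varepsilon_0$ all factors in \eqref{eq:vec} are at most some $q<1$ that depends only on $L$ and $m$.
Also $\|e_1\|=O(\|e_0\|)$ by \eqref{eq:cea}.
Lemma~\ref{lm:local}(a),(d) give $\varepsilon_i=O(q^{i/2}\varepsilon_0)$, so $\prod_i(1+O(\sqrt{\varepsilon_i}))=O(1)$.
Multiplying the inequalities \eqref{eq:vec} now gives $\|e_i\|_*^2=O(\eta_j^i)\|e_0\|_*^2$.
Item~2 follows from Lemma~\ref{lm:local}(a),(d).
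\end{proof}

\begin{remark}\label{rk:plain}
For the plain version with arbitrary $p$, $m$ and $K$, the same proof gives both items with $\eta_j=\eta(1,\kappa_j)$.
For $j=1$, Item~1 then also holds with the factor $\eta(m,\kappa)$ of \eqref{eq:BL}.
Indeed, in this case $0\preceq\widehat H\preceq H$, with equality of the forms on $\cV$.
So the Chebyshev polynomial for the positive spectrum of $KH$ satisfies \eqref{eq:onestep}.
\end{remark}

\begin{remark}
If $\lambda_1$ is simple, then $-F(\lambda_1)-\widehat H_1$ is positive semidefinite of rank $p-1$.
By interlacing, the positive eigenvalues of $K\widehat H_1$ lie between the extreme positive eigenvalues of $-KF(\lambda_1)$.
Thus deflation never increases the condition number in \eqref{eq:BL}.
We also note that the proofs only need $F$ to be twice continuously differentiable, and that they remain valid if arbitrary further directions are added to the $\cZ_i$.
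\end{remark}

\section{Applications to Definite Pairs and Hyperbolic Problems}\label{sec:appl}
\subsection{Local Rates}
\begin{theorem}\label{thm:instances}
Let $F(\lambda)=\lambda B-A$, or let $F(\lambda)=\lambda^2A+\lambda B+C$ with $A\succ0$.
Suppose $F(\lambda_-)\prec0$, $\cI=(\lambda_-,\infty)$, $K\succ0$ and $\rho_{0;p}<\lambda_{p+1}$.
Then Theorems~\ref{thm:conv} and~\ref{thm:rate} apply to the versions of $\LOCG(p,m)$ named in them.
\end{theorem}
\begin{proof}
For $x\ne0$ the function $x^{\HH}F(\mu)x$ is convex, and it is negative at $\lambda_-$.
Its derivative at a zero in $\cI$ is therefore positive, which is \eqref{eq:ass}.
\end{proof}

For a pair, $W_{\cX}(\mu)=BX$, so $\Pi_{\cX}$ is the usual $B$-orthogonalization against $X$.
For a quadratic polynomial, $W_{\cX}(\mu)=AX\diag(\mu+\rho_1,\dots,\mu+\rho_p)+BX$.

\subsection{Definite Pairs with an Exact Preconditioner}
For two standard preconditioners, the trial vector can be arranged so that no perturbation terms arise.
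The resulting bound has the form of the classical estimate for $2m$ Lanczos steps \cite{knya87}.

\begin{theorem}\label{thm:exact}
Let $F(\lambda)=\lambda B-A$, $F(\lambda_-)\prec0$ and $\cI=(\lambda_-,\infty)$.
Run plain $\LOCG(p,m)$ with $K=(A-\lambda_-B)^{-1}$, or with $K=B^{-1}$ if $B\succ0$.
Suppose $i\ge1$, $j\le k\le p$, $k<\ell$ and $\lambda_k\le\rho_{i-1;j}<\lambda_{k+1}$.
Then
\[
\frac{\rho_{i+1;j}-\lambda_k}{\lambda_{k+1}-\rho_{i+1;j}}\le\eta(m,\kappa)^2\,\frac{\rho_{i-1;j}-\lambda_k}{\lambda_{k+1}-\rho_{i-1;j}},
\]
where $\kappa$ is the ratio of the extreme positive eigenvalues of $-KF(\lambda_k)$.
\end{theorem}
\begin{proof}
Put $S=-KB$, $h(\mu)=-1/(\mu-\lambda_-)$ in the first case, and $S=KA$, $h(\mu)=\mu$ in the second.
Then $S$ is self-adjoint for $(x,y)=x^{\HH}K^{-1}y$, and $-KF(\mu)$ is a positive multiple of $S-h(\mu)I$.
So the algorithm is the unpreconditioned one for $S$, with Ritz values $h(\rho_{i;j})$.
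The increasing map $h$ multiplies both ratios in the assertion by the same positive constant.

Let $a=h(\lambda_k)$, $b=h(\lambda_{k+1})$ and $b'=\lambda_{\max}(S)$, so that $\kappa=(b'-a)/(b-a)$.
(If $b'=b$, take $b'>b$ and let $b'\to b$ at the end.)
Put
\[
T(t)=\cT_m\Bigl(\frac{b'+b-2t}{b'-b}\Bigr),\quad \tau=T(a),\quad q_t(x,y)=(x,(S-tI)y),\quad q_t(x)=q_t(x,x).
\]
At the eigenvalues $t\le a$ of $S$ we have $T(t)\ge\tau>1$.
All other eigenvalues lie in $[b,b']$, where $|T|\le1$.
Hence, for all $y$,
\begin{equation}\label{eq:two}
q_a(T(S)y)\le q_a(y),\qquad q_b(T(S)y)\le\tau^2q_b(y).
\end{equation}

Let $0\ne x\in\subspan\{x_{i-1;1},\dots,x_{i-1;j}\}$ and $w=T(S)x\in\cZ_{i-1}$.
Let $v$ be the $(\cdot,\cdot)$-orthogonal projection of $w$ onto $\cX_i$, and put
\[
z=2T(S)v-x\in\cZ_i.
\]
The vector $w-v$ is a combination of the discarded Ritz vectors of $S$ in $\cZ_{i-1}$.
Their Ritz values are at least $b$, because $k\le p$.
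Thus $q_t(w,v)=q_t(v)$ for all $t$, and $q_b(v)\le q_b(w)\le\tau^2q_b(x)$.
Since $q_t(x,T(S)v)=q_t(w,v)$, we get
\[
q_t(z)=q_t(x)+4\bigl[q_t(T(S)v)-q_t(v)\bigr].
\]
With \eqref{eq:two} and $\eta=\eta(m,\kappa)=1/(2\tau^2-1)$, this gives
\[
q_a(z)\le q_a(x),\qquad q_b(z)\le\bigl[1+4(\tau^2-1)\tau^2\bigr]q_b(x)=\eta^{-2}q_b(x)<0.
\]
In particular, the linear map $x\mapsto z$ is injective.
Let $\xi=(h(\rho_{i-1;j})-a)/(b-h(\rho_{i-1;j}))\ge0$.
Then
\[
q_a(z)+\eta^2\xi\,q_b(z)\le q_a(x)+\xi\,q_b(x)\le0.
\]
So on a $j$-dimensional subspace of $\cZ_i$, the Rayleigh quotient $t$ of $S$ satisfies $t<b$ and $(t-a)/(b-t)\le\eta^2\xi$.
The Courant--Fischer principle completes the proof.
\end{proof}

\section{Extremal Examples}\label{sec:ex}
In this section $K=I$, the version is the plain one, and constants may depend on the problem at hand.
Fix $0<\gamma<\Gamma$ and put $\eta=\eta(m,\Gamma/\gamma)$.
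For a degree $N\ge1$, let $T(t)=\cT_N\bigl(\frac{\Gamma+\gamma-2t}{\Gamma-\gamma}\bigr)$ and $\tau=T(0)$.
Let $\gamma=t_0<\dots<t_N=\Gamma$ be the points with $T(t_l)=(-1)^l$, and put $\tau_l=(-1)^l\tau$.
The value at $0$ of the $l$th Lagrange polynomial for these points has the sign $(-1)^l$.
Write it as $\tau_l\omega_l$ with $\omega_l>0$.
Then
\begin{equation}\label{eq:quad}
\sum_l\tau_l\omega_l\,q(t_l)=q(0)\quad(\deg q\le N),\qquad \sum_l\omega_l=1,
\end{equation}
where the second identity is the case $q=T$ of the first.

\begin{example}\label{eg:two}
The usual extremal example for the Lanczos method (cf.~\cite{li10}) shows that the constant in \eqref{eq:BL} cannot be lowered.
Take $N=2m$, so that $\tau=1/\eta$.
Let $p=1$, $F(\lambda)=\lambda I-A$ and $A=\diag(0,t_0,\dots,t_N)$.
Let $x_0$ have the entries $1$ and $\epsilon\sqrt{\omega_l/t_l}$, where $0<\epsilon^2<\gamma$.
Then $\rho_2\le\rho_0\le\epsilon^2$, so after scaling $x_2=q(A)x_0$ with $\deg q\le2m$ and $q(0)=1$.
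By \eqref{eq:quad} and the Cauchy--Schwarz inequality,
$x_2^{\HH}Ax_2=\epsilon^2\sum_l\omega_l|q(t_l)|^2\ge\epsilon^2\eta^2$.
As $\|x_2\|^2\le1+x_2^{\HH}Ax_2/\gamma$, we obtain $\rho_2\ge\eta^2\rho_0/(1+\epsilon^2/\gamma)$.
\end{example}

\begin{remark}\label{rk:SL}
Theorems~3.1 and~3.2 of \cite{shli25} assert, for this setting, a two-step factor that stays strictly below $\eta^2$ as $\rho_0\to\lambda_1$.
Example~\ref{eg:two} contradicts this at the first two steps.
In the derivation in \cite[Section~3.1]{shli25}, the reduction achieved by one particular polynomial is bounded by a minimum over all polynomials, which is not valid in general.
\end{remark}

Example~\ref{eg:two} concerns two steps only, and leaves room for a better rate over many steps.
For blocks there is no such room.

\begin{theorem}\label{thm:sharp}
Let $p\ge2$, $m\ge1$, $1\le j\le p$ and $0<\gamma<\Gamma$.
There is a real symmetric pair $F(\lambda)=\lambda B-A$ of order $p+2m+2$, with $B\succ0$ and $\lambda_1<\dots<\lambda_{p+1}$, that has the following properties.
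\begin{enumerate}
\item $F(\mu)\,\cU\subset\cU$ for all $\mu$, and the extreme positive eigenvalues of $\widehat H_j$ are $\gamma$ and $\Gamma$.
Hence Theorem~\ref{thm:rate} applies to the plain version with $K=I$ and $\eta_j=\eta$.
\item For every $\delta>0$, every neighbourhood of $\cU$ contains a start $\cX_0$ for which this version satisfies
\[
\Bigl|\frac{\rho_{i+1;j}-\lambda_j}{\rho_{i;j}-\lambda_j}-\eta\Bigr|\le\delta\qquad\text{for all }i\ge1.
\]
\end{enumerate}
\end{theorem}

Conjugate gradients with a wrong first direction may converge only linearly on a quadratic \cite{crwo72,powe76}.
We exhibit such an orbit for degree $m$ with the exact factor $\eta$ and prove that it is stable.
A second column of the block is then used to steer column $j$ towards it.

From now on $N=m$ and $s=\sqrt{\tau^2-1}$, so that $\eta=1/(\tau^2+s^2)$.
Let $\mathbb V$ be $\mathbb C^{m+1}$ regarded as a \emph{real} space of dimension $2m+2$; complex numbers only serve to describe plane rotations.
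Its Euclidean inner product is taken to be $v\cdot w=\re\sum_l\bar v_lw_l/t_l$.
Put
\[
D=\diag(t_l),\qquad \ip vw=v\cdot Dw=\re\sum_l\bar v_lw_l,\qquad \zeta=\diag\bigl(\eta(\tau_l+\iu s)\bigr),\qquad \pi=T/\tau.
\]
Then $\pi(t_l)=1/\tau_l$, $|\zeta_l|^2=\eta$, $\re\zeta_l^2=\eta^2$ and $\zeta^2=(1+\eta)\pi(D)\zeta-\eta I$.
We normalize a pair $(e,f)\in\mathbb V^2$ by dividing it by $\|e\|_*$, and we set
\[
\cS=\{(e,\zeta e):\ |e_l|^2=\omega_l\text{ for all }l\}.
\]
The \emph{model step} sends $(e,f)$ to $(f,g)$, where $g$ is $f$ minus its $\ip\cdot\cdot$-orthogonal projection onto
\[
\cW(e,f)=\subspan\{e-f,Df,\dots,D^mf\}.
\]
On $\cS$ these $m+1$ vectors are independent, because $f_l\ne0$ and $e_l/f_l$ is not real.
Moreover,
\begin{equation}\label{eq:orbit}
g=\zeta f\qquad\text{for }(e,f)\in\cS.
\end{equation}
Indeed, $\zeta f-f=(1+\eta)(\pi(D)-I)f-\eta(e-f)$ lies in $\cW(e,f)$.
By \eqref{eq:quad}, $\ip{D^kf}{\zeta f}=\eta^2\sum_l\tau_l\omega_lt_l^k=0$ for $1\le k\le m$, and $\ip{e-f}{\zeta f}=\eta^2\sum_l\omega_l(1-\tau_l)=0$.

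\begin{lemma}\label{lm:stable}
Let $B_0\succ0$ on $\mathbb V$.
Continue $\LOCG(1,m)$ for $\diag(\lambda,\lambda B_0-D)$ on $\mathbb Ru\oplus\mathbb V$ from two consecutive vectors $u+e^{(1)}$ and $u+e^{(2)}$.
Let $\cN$ be a neighbourhood of $\cS$.
Suppose that $e^{(1)}\ne0$ is sufficiently small and that the normalized pair $(e^{(1)},e^{(2)})$ is sufficiently close to $\cS$.
Then all iterates can be scaled to the form $u+e^{(i)}$, and all normalized pairs $(e^{(i)},e^{(i+1)})$ lie in $\cN$.
\end{lemma}
\begin{proof}
Call a pair $(e,f)$ with $e\ne f$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\ip{e-f}f=0,\qquad\ip{D^ke}f=0\quad(1\le k\le m).
\end{equation}
The output $(f,g)$ of a model step always satisfies these equations.
For $e\ne f$ put
\[
\psi_l(e,f)=\im(\bar e_lf_l)/\|e-f\|_*^2 .
\]

\emph{The model step preserves $\psi_l$ on admissible pairs near $\cS$.}
Write $g=f+y+\beta(f-e)$ with $y\in\subspan\{Df,\dots,D^mf\}$.
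Then $\im(\bar f_lg_l)=\beta\im(\bar e_lf_l)$.
By \eqref{eq:adm},
\[
0=\ip g{f-e}=\ip yf+\beta\|e-f\|_*^2,\qquad \|g-f\|_*^2=-\ip f{g-f}=-\ip yf.
\]
So $\beta=\|f-g\|_*^2/\|e-f\|_*^2$, and $\psi_l(f,g)=\psi_l(e,f)$.

\emph{$\cS$ is the set of normalized admissible pairs with $\psi_l=\omega_l/(2s)$ for all $l$.}
The pairs in $\cS$ have these properties by \eqref{eq:quad} and $1-\eta=2s^2\eta$.
Conversely, take such a pair, rescale it to $\|e-f\|_*=1$, and put $\xi=\|f\|_*^2$.
Then $\|e\|_*^2=1+\xi$.
The equations \eqref{eq:adm} form a Vandermonde system for the numbers $\re(\bar e_lf_l)$, whose solution is $\xi\tau_l\omega_l$ by \eqref{eq:quad}.
Hence $\bar e_lf_l=\omega_l(\xi\tau_l+\iu/(2s))$, and
\[
\tau^2\xi^2+\frac1{4s^2}=\Bigl(\sum_l|e_l||f_l|\Bigr)^2\le\xi(1+\xi).
\]
This says $(s\xi-1/(2s))^2\le0$.
So $\xi=1/(2s^2)$, and the Cauchy--Schwarz inequality just used is an equality.
Thus $|f_l|^2=\eta|e_l|^2$ and $\bar e_lf_l=\xi\omega_l(\tau_l+\iu s)$.
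It follows that $f=\zeta e$ and that $|e_l|^2$ is proportional to $\omega_l$.

\emph{Perturbation.}
Consider a true step from $u+e$, $u+f$, where $e$ is small and the normalized pair is near $\cS$.
The Rayleigh quotient of $u+f$ is $\rho=O(\|f\|_*^2)$.
The search space is $\mathbb R(u+f)\oplus\cW'$, where $\cW'$ is $\cW(e,f)$ with $D$ replaced by $D+\rho(I-B_0)$.
The new Ritz value $\rho'$ lies in $[0,\rho]$, so the new Ritz vector is not in $\mathbb V$.
It can therefore be written as $u+g'$, with $g'\in f+\cW'$ and $(D-\rho'B_0)g'$ Euclidean orthogonal to $\cW'$.
The spanning vectors of $\cW(e,f)$ are uniformly independent near $\cS$, so $g'=g+O(\|e\|_*^3)$.

For a normalized pair, let $\Psi$ be the sum of the moduli of the left-hand sides in \eqref{eq:adm} and of the numbers $\psi_l-\omega_l/(2s)$.
Let $\cN_0$ be a compact neighbourhood of $\cS$ on which $e\ne f$.
By \eqref{eq:orbit} we may shrink $\cN$ to an open set such that, for small $e$, a true step from $\cN$ ends in $\cN_0$, and such that $\|e^{(i)}\|_*$ decays geometrically while the pairs stay in $\cN$.
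During that time, each pair after the first satisfies \eqref{eq:adm}, once normalized, up to $O(\|e^{(i)}\|_*^2)$.
By the first computation, a step changes $\psi_l$ by at most a constant times the sum of $\|e^{(i)}\|_*^2$ and the defect in \eqref{eq:adm}.
Summing, $\Psi=O(\Psi^{(1)}+\|e^{(1)}\|_*^2)$ up to and including the first pair outside $\cN$, where $\Psi^{(1)}$ is the initial value.
But $\Psi$ is bounded away from zero on the compact set $\cN_0\setminus\cN$.
So no pair leaves $\cN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The first two steps in the model.}
Define vectors in $\mathbb V$ by
\[
f_l=\sqrt{\omega_l},\qquad g=\zeta f,\qquad d=\zeta^{-1}f-f,\qquad
\hat e_l=\tau_l\Bigl(1-\frac{\iu s}{\tau_l+1}\Bigr)f_l,\qquad y=(I-\pi(D))\hat e.
\]
Using $d_l=(\tau_l-1-\iu s)f_l$ and $s^2=\tau_l^2-1$, we find
\begin{equation}\label{eq:start}
2(\hat e-f)=y+d,\qquad \re(\overline{\hat e_l}f_l)=\tau_l\omega_l,\qquad \re(\overline{\hat e_l}g_l)=\eta\tau_l\omega_l.
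\end{equation}
Put
\[
\cW_0=\subspan\{d,D\hat e,\dots,D^m\hat e\},\qquad \cW_1=\subspan\{d,y,Df,\dots,D^mf\}.
\]
Note that $y\in\cW_0$, and that $(\zeta^{-1}f,f)$ is a multiple of a pair in $\cS$.
Hence \eqref{eq:quad}--\eqref{eq:start} give, with orthogonality in $\ip\cdot\cdot$,
\begin{equation}\label{eq:proj}
\hat e-f\in\cW_0,\quad f\perp\cW_0,\qquad f-g\in\cW_1,\quad g\perp\cW_1.
\end{equation}
The spanning vectors of $\cW_0$ are independent because $d_l/\hat e_l$ is not real.
Those of $\cW_1$ are independent because $\im(d_l/f_l)=-s$ is constant in $l$, whereas $\im(y_l/f_l)=-s(\tau_l-1)/(\tau_l+1)$ is not.
Choose $0\ne w\in\subspan\{d,y\}$ with $w\cdot\hat e=0$.
Since $\tau>1$, both $y\cdot\hat e$ and $(\hat e-f)\cdot\hat e$ are positive.
Therefore
\begin{equation}\label{eq:planes}
\subspan\{w,y\}=\subspan\{w,\hat e-f\}=\subspan\{d,y\}.
\end{equation}

\emph{The pair.}
Put $\lambda_k=k-j$ for $k\le p$.
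Let $h=p$ if $j<p$, and $h=1$ if $j=p$.
Choose $E\succ0$ on $\mathbb V$ such that $w$ is an eigenvector for a simple eigenvalue, with $E\prec\gamma I$ if $h>j$ and $E\succ\Gamma I$ if $h<j$.
Then $B_0=(D-E)/\lambda_h\succ0$.
On $\mathbb R^p\oplus\mathbb V$ let
\[
F(\lambda)=\diag(\lambda-\lambda_1,\dots,\lambda-\lambda_p,\ \lambda B_0-D).
\]
As $D-\lambda_pB_0$ equals $E$ or $D$, the remaining eigenvalues exceed $\lambda_p$.
Also $\widehat H_j=\diag(0,D)$.
This proves Item~1.

\emph{The start.}
For small $\epsilon>0$, the matrix $E-\epsilon^2B_0$ has an eigenpair $(\alpha_\epsilon,w_\epsilon)$ with $\alpha_\epsilon w_\epsilon\cdot w_\epsilon=1$, where $w_\epsilon$ tends to a nonzero multiple of $w$ as $\epsilon\to0$.
We take, up to normalization,
\[
x_h=u_h+\epsilon w_\epsilon,\qquad x_j=u_j+\epsilon e_\epsilon+\beta u_h,\qquad x_k=u_k\quad(k\ne j,h).
\]
These are the Ritz vectors of their span $\cX_0$, with $\rho_{0;h}=\lambda_h+\epsilon^2$ and $\rho_{0;j}=\epsilon^2$, provided that
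\[
\beta=\alpha_\epsilon w_\epsilon\cdot e_\epsilon,\qquad
\beta(\epsilon^2-\lambda_h)=\epsilon^2w_\epsilon\cdot(D-\epsilon^2B_0)e_\epsilon,\qquad
e_\epsilon\cdot(D-\epsilon^2B_0)e_\epsilon+\frac{\beta^2}{\epsilon^2}(\lambda_h-\epsilon^2)=1.
\]
The first equation defines $\beta$.
The second then confines $e_\epsilon$ to a hyperplane that tends to $\{v:w\cdot v=0\}$, and it shows that $\beta=O(\epsilon^2)\|e_\epsilon\|$.
Take for $e_\epsilon$ the positive multiple of the projection of $\hat e$ onto this hyperplane that satisfies the third equation.
Then $e_\epsilon\to\hat e/\|\hat e\|_*$ and $\cX_0\to\cU$.

\emph{The iteration.}
The Krylov space of $x_h$ is $\subspan\{u_h,w_\epsilon\}$.
So $\cZ_0$ is the direct sum of $\subspan\{u_k:k\ne j\}$ and
\[
\subspan\{u_j+\epsilon e_\epsilon,\ w_\epsilon,\ D_0e_\epsilon,\dots,D_0^me_\epsilon\},\qquad\text{where } D_i=D+\rho_{i;j}(I-B_0).
\]
The second summand has one Ritz value in $[0,\epsilon^2]$, and its other Ritz values exceed $\lambda_p$.
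Hence $\cX_1$ is spanned by the exact eigenvectors $u_k$, $k\ne j$, and one vector $u_j+e^{(1)}$ with $e^{(1)}\in\mathbb V$.
All later iterates have the same form.
The second summand of $\cZ_1$ is
\[
\subspan\{u_j+e^{(1)},\ \epsilon e_\epsilon-e^{(1)},\ w_\epsilon,\ D_1e^{(1)},\dots,D_1^me^{(1)}\}.
\]
As in Lemma~\ref{lm:stable}, each new error is a Galerkin projection of the old one, along the spanning vectors that lie in $\mathbb V$ and in an inner product that tends to $\ip\cdot\cdot$.
In step $0$ these vectors tend to a basis of $\cW_0$, by \eqref{eq:planes}.
So \eqref{eq:proj} gives $\|\hat e\|_*e^{(1)}/\epsilon\to f$.
In step $1$ they then tend, after scaling, to a basis of $\cW_1$.
So $\|\hat e\|_*e^{(2)}/\epsilon\to g$.

From step $2$ on, column $j$ performs $\LOCG(1,m)$ on $\mathbb Ru_j\oplus\mathbb V$.
Since $(f,g)\in\cS$, Lemma~\ref{lm:stable} applies for any given $\cN$ once $\epsilon$ is small.
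Finally, $\rho_{i;j}-\lambda_j=\|e^{(i)}\|_*^2/(1+e^{(i)}\cdot B_0e^{(i)})$, and $\|\zeta e\|_*^2=\eta\|e\|_*^2$ for all $e$.
This proves Item~2.
\end{proof}

\section{Conclusions}\label{sec:concl}
The estimate of Benner and Liang extends to each eigenpair of a block that is separated from the rest of the spectrum.
With a projected preconditioner it holds with a deflated condition number, and the multi-step bounds are uniform in the gaps inside the block.
For $p\ge2$, the factor $\eta(m,\kappa)=1-8m^2/\kappa+O_m(\kappa^{-2})$ is the exact worst case over the iterations covered by Theorem~\ref{thm:rate}.

Two questions are not settled here.
For $p=1$, we have shown optimality of the two-step inequality only, not of the rate over many steps.
For $p,m\ge2$ with a general unprojected preconditioner, we have Theorem~\ref{thm:compare} and Remark~\ref{rk:plain}, but we do not claim the factor $\eta(m,\kappa_j)$.

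\appendix
\section{Lemmas on inertia and Ritz vectors}\label{app:A}
The qualitative parts of the first two lemmas are classical \cite{duff55,hade67,mark88}.
We need them with constants that depend only on $L$ and $p$.
Let $f_k^{\cZ}(\mu)$ be the $k$th largest eigenvalue of the compression of $F(\mu)$ to $\cZ$, and put $c=e^{-L^2}/L$.

\begin{lemma}\label{lm:inertia}
Let $\cZ$ be a subspace and $\rho_k=\rho_k(\cZ)$.
\begin{enumerate}
\item[(a)] For $\mu\in\cI$, the positive index of $F(\mu)$ on $\cZ$ is the number of Ritz values below $\mu$.
Ritz values do not increase when $\cZ$ is enlarged.
\item[(b)] If $\mu,\rho_k\in\cJ$ are distinct, then $c\le f_k^{\cZ}(\mu)/(\mu-\rho_k)\le L$.
If $\dim\cZ>p$, then $f^{\cZ}_{p+1}(\mu)\le-c(\nu-\mu)$ on $\cJ$.
\item[(c)] If $\mu,\rho_k\in\cJ$, $\delta\ge0$, and $F(\mu)\succeq-\delta I$ on a $k$-dimensional subspace of $\cZ$, then $\rho_k\le\mu+\delta/c$.
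\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|x\|=1$ and $\phi(\mu)=x^{\HH}F(\mu)x$.
By \eqref{eq:ass}, $\phi$ starts negative and is positive to the right of any zero.
By \eqref{eq:L}, on $\cJ$ we have $(e^{\pm L\mu}\phi)'\ge e^{\pm L\mu}/L$ where $\pm\phi\ge0$.
So for $\mu_0\le\mu_1$ in $\cJ$,
\[
\phi(\mu_0)\ge0\ \Rightarrow\ \phi(\mu_1)\ge c(\mu_1-\mu_0),\qquad
\phi(\mu_1)\le0\ \Rightarrow\ \phi(\mu_0)\le-c(\mu_1-\mu_0).
\]
By the Courant--Fischer principle, $f_k^{\cZ}$ inherits the sign property and both implications, and it is $L$-Lipschitz on $\cJ$.
Its only possible zero is therefore $\rho_k$.
Also, $f_k^{\cZ}$ grows with $\cZ$, and $f^{\cZ}_{p+1}(\nu)<0$ because $\nu<\lambda_{p+1}$.
All assertions follow.
\end{proof}

\begin{lemma}\label{lm:basis}
Let $X=[x_1,\dots,x_k]$, $k\le p$, consist of the first Ritz vectors of a subspace, with $\rho_k\le\nu$.
Then $X$ has full rank and $X^\dagger=O(1)$.
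For $\mu\in\cJ$, the matrix $X^{\HH}W_{\cX}(\mu)$ has an inverse of size $O(1)$.
Consequently $\Pi_{\cX}(\mu)$ is bounded and Lipschitz on $\cJ$, with constants $O(1)$.
\end{lemma}
\begin{proof}
We show by induction on $k$ that $1/\det(X^{\HH}X)=O(1)$.
This is trivial for $k=1$; suppose it holds for $k$.
Then $\cX$ has dimension $k$ and Ritz values $\rho_1,\dots,\rho_k$.
Since $X^{\HH}F(\mu)X=X^{\HH}W_{\cX}(\mu)\diag(\mu-\rho_l)$, Lemma~\ref{lm:inertia}(b) gives
\[
\det\bigl(X^{\HH}W_{\cX}(\mu)\bigr)=\det(X^{\HH}X)\prod_{l\le k}\frac{f_l^{\cX}(\mu)}{\mu-\rho_l}\ge c^k\det(X^{\HH}X).
\]
The inequality extends to $\mu=\rho_l$ by continuity.
As $\Phi$ is bounded and Lipschitz, all assertions follow for this $k$.
By \eqref{eq:orth}, $\Pi_{\cX}(\rho_{k+1})x_{k+1}=x_{k+1}$.
Hence $1\le\|\Pi_{\cX}(\rho_{k+1})\|\dist(x_{k+1},\cX)$, which bounds the next Gram determinant from below.
\end{proof}

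\begin{lemma}\label{lm:coercive}
Let $\mu\in\cJ$, and let $v$ lie in the range of $\Pi_{\cU}(\mu)$.
Then $U^{\HH}F(\mu)v=0$ and $-v^{\HH}F(\mu)v\ge c'(\nu-\mu)\|v\|^2$, where $c'>0$ depends only on $L$ and $p$.
Consequently, for every $x$ and $\mu<\nu$,
\begin{equation}\label{eq:distres}
\dist(x,\cU)\le\frac{\|F(\mu)x\|}{c'(\nu-\mu)}.
\end{equation}
\end{lemma}
\begin{proof}
The orthogonality follows from $F(\mu)U=W_{\cU}(\mu)\diag(\mu-\lambda_l)$.
By continuity of $\Pi_{\cU}$ we may assume that $\mu$ is not an eigenvalue.
Let $v\ne0$ and $\cZ=\cU+\subspan\{v\}$.
The first $p$ Ritz values of $\cZ$ are $\lambda_1,\dots,\lambda_p$.
Computing $\det([U,v]^{\HH}F(\mu)[U,v])$ in two ways gives
\[
v^{\HH}F(\mu)v=\dist(v,\cU)^2f^{\cZ}_{p+1}(\mu)\prod_{l\le p}\frac{f_l^{\cZ}(\mu)}{f_l^{\cU}(\mu)}\le-c\,(c/L)^p(\nu-\mu)\dist(v,\cU)^2.
\]
Moreover, $\|v\|\le\|\Pi_{\cU}(\mu)\|\dist(v,\cU)$.
For \eqref{eq:distres}, take $v=\Pi_{\cU}(\mu)x$ and note that $v^{\HH}F(\mu)v=v^{\HH}F(\mu)x$.
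\end{proof}

\begin{lemma}\label{lm:res}
Let $\cX\subset\cZ$ be $p$-dimensional, with Ritz pairs $(\rho_k,x_k)$ and $\rho_p\le\nu$.
Put $r_k=F(\rho_k)x_k$ and $\rho_k'=\rho_k(\cZ)$.
If $\rho_k-\rho_k'\le\delta$ for all $k\le p$, then $z^{\HH}r_k=O(\sqrt\delta)\|z\|$ for all $z\in\cZ$ and $k\le p$.
\end{lemma}
\begin{proof}
We may assume $0<\delta\le L$ and $\|z\|=1$, and we use induction on $k$.
Let $q<k$ be the largest index with $\rho_q+\delta\le\rho'_{q+1}$, or $q=0$ if there is none.
Put $\mu=\rho'_{q+1}$.
For $q<l<k$ we have $\rho'_{l+1}<\rho_l'+2\delta$, so $0\le\rho_k-\mu\le2p\delta$.

Let $X'=[x_1,\dots,x_q]$ have range $\cX'$, and let $\Pi'=\Pi_{\cX'}$, with $\Pi'=I$ if $q=0$.
By Lemma~\ref{lm:inertia}, $F(\mu)\succeq c\delta I$ on $\cX'$, and $F(\mu)$ has positive index at most $q$ on $\cZ$.
Hence $F(\mu)\preceq0$ on the $F(\mu)$-orthogonal complement $\mathcal Y$ of $\cX'$ in $\cZ$.
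For every $y$ and $l\le q$, \eqref{eq:Pi} gives
\begin{equation}\label{eq:coupling}
x_l^{\HH}F(\mu)\Pi'(\mu)y=r_l^{\HH}\Pi'(\mu)y.
\end{equation}
Thus $x'=\Pi'(\mu)x_k\in\cX$ lies in $\mathcal Y$.
Since $\Pi'(\rho_k)x_k=x_k$, we have $x'=x_k+O(\delta)$.
Therefore $F(\mu)x'=r_k+O(\delta)$ and $x'^{\HH}F(\mu)x'=O(\delta)$.

Put $z'=\Pi'(\mu)z$ and $b=X'^{\HH}F(\mu)z'$.
By \eqref{eq:coupling} and the induction hypothesis, $b=O(\sqrt\delta)$.
The component $z''$ of $z$ in $\mathcal Y$ along $\cX'$ satisfies
\[
z''^{\HH}F(\mu)z''=z'^{\HH}F(\mu)z'-b^{\HH}\bigl(X'^{\HH}F(\mu)X'\bigr)^{-1}b=O(1).
\]
The Cauchy--Schwarz inequality on $\mathcal Y$ now gives $z^{\HH}F(\mu)x'=z''^{\HH}F(\mu)x'=O(\sqrt\delta)$.
\end{proof}

\section{Proof of the claims in Lemma~\ref{lm:local}}\label{app:B}
We drop the index $i$ from $\cX_i$, its Ritz pairs and $e_i$, and we write $r_k=F(\rho_k)x_k$.
We may assume $\theta^2\le1/(2L)$, so that $\nu-\rho_p\ge1/(2L)$.

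\begin{proof}[Proof of (a)]
Lemma~\ref{lm:res} with $\cZ=\mathbb C^n$ gives $r_k=O(\theta)$.
By \eqref{eq:distres} and Lemma~\ref{lm:basis}, $\|Py\|=O(\theta)\|y\|$ for $y\in\cX$.
So $I-P:\cX\to\cU$ is bijective, with an inverse of norm at most $2$.
The preimage of $u$ is $x=u+e$ with $e=Px=O(\theta)\|u\|$.
For any $y\in\cX$, the vector $x-y$ is the preimage of $(I-P)(u-y)$.
Hence $\|e\|\le\|x-y\|+\|y-u\|=O(\|u-y\|)$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $x=u+e=\sum_ka_kx_k$ and $d_k=(\rho_k-\lambda)a_k$.
Then
\begin{equation}\label{eq:He}
He=Hx=-\sum_ka_kr_k+W_{\cX}(\lambda)d.
\end{equation}
Multiplying by $X^{\HH}$ and using \eqref{eq:Hv} gives $X^{\HH}W_{\cX}(\lambda)d=(PX)^{\HH}He=O(\theta\|e\|)$.
By Lemma~\ref{lm:basis},
\begin{equation}\label{eq:key}
\sum_k|\rho_k-\lambda|\,|a_k|=O(\theta\|e\|).
\end{equation}
This holds for $i=0$ as well.
For $i\ge1$ all $r_k$ are orthogonal to $\cZ_{i-1}$, so (b) follows from \eqref{eq:Hv}, \eqref{eq:He} and \eqref{eq:key}.
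\end{proof}

\begin{proof}[Proof of (c)]
Put $M(\mu)=-KF(\mu)$ in the plain version and $M(\mu)=-\Pi_{\cX}(\mu)K\Pi_{\cX}(\mu)^{\HH}F(\mu)$ in the deflated one.
This function is bounded and Lipschitz, and $M(\lambda)u=0$.
By \eqref{eq:key}, $\cZ_i$ contains
\[
\sum_ka_k\pi(M(\rho_k))x_k=\pi(M(\lambda))x+O(\theta\|e\|)=u+\pi(M(\lambda))e+O(\theta\|e\|).
\]
It remains to show that $\Pi_{\cX}(\lambda)=P+O(\theta)$.
Apply (a) and \eqref{eq:key} to each eigenpair $(\lambda_l,u_l)$, $l\le p$, and collect the coefficient vectors as the columns of $Q=(a_{kl})$.
Then $XQ=U+O(\theta)$, so $Q$ is invertible.
The $l$th column of $W_{\cX}(\lambda)Q$ is
\[
\sum_ka_{kl}\Phi(\lambda,\rho_k)x_k=\Phi(\lambda,\lambda_l)\sum_ka_{kl}x_k+O(\theta)=\Phi(\lambda,\lambda_l)u_l+O(\theta).
\]
Thus $W_{\cX}(\lambda)Q=W_{\cU}(\lambda)+O(\theta)$.
The projection in \eqref{eq:Pi} is unchanged when $X$ and $W_{\cX}$ are both multiplied on the right by $Q$.
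Since $(W_{\cU}(\lambda)^{\HH}U)^{-1}=O(1)$, the assertion follows.
\end{proof}

\begin{proof}[Proof of (d)]
Let $U_j=[u_1,\dots,u_j]$ have range $\cU_j$, and let $v=U_jb$.
Then $F(\lambda_j)v$ lies in the range of $W_{\cU_j}(\lambda_j)$.
By Lemma~\ref{lm:basis}, and because $U_j^{\HH}F(\lambda_j)U_j\succeq0$,
\[
\|F(\lambda_j)v\|^2=O\bigl(\|U_j^{\HH}F(\lambda_j)v\|^2\bigr)=O\bigl(v^{\HH}F(\lambda_j)v\bigr).
\]
Completing the square gives $(v+g)^{\HH}F(\lambda_j)(v+g)\ge-O(\|g\|^2)$ for every $g$.
Take $g=\sum_{k\le j}b_kg_k$, where $u_k+g_k$ is the point of $\cX$ nearest to $u_k$.
As $g_k=O(\theta)$, the vectors $v+g$ fill a $j$-dimensional subspace of $\cX$, and $\|b\|=O(\|v+g\|)$.
On this subspace $F(\lambda_j)\succeq-O(\sum_{k\le j}\|g_k\|^2)I$.
Now apply Lemma~\ref{lm:inertia}(c).
\end{proof}

\begin{proof}[Proof of (e)]
For $k\notin J$ the numbers $|\rho_k-\lambda|$ are now bounded below, so \eqref{eq:key} gives $a_k=O(\theta\|e\|)$.
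Hence $y=\sum_{k\in J}a_kx_k=u+e+O(\theta\|e\|)$, and
\[
y^{\HH}Hy=(1+O(\theta))\|e\|_*^2,\qquad y^{\HH}F'(\lambda)y=(1+O(\theta))\,u^{\HH}F'(\lambda)u.
\]
Put $\sigma_k=x_k^{\HH}F'(\rho_k)x_k\in[1/L,L]$.
For $k,l\in J$, \eqref{eq:orth} gives $x_l^{\HH}F'(\lambda)x_k=\sigma_k\delta_{kl}+O(\theta^2)$ and
\[
x_l^{\HH}Hx_k=(\rho_k-\lambda)\,x_l^{\HH}\Phi(\lambda,\rho_k)x_k=(\rho_k-\lambda)\bigl(\sigma_k\delta_{kl}+O(\theta^2)\bigr).
\]
By Hermitian symmetry, for $k\ne l$ the last quantity is $O(\theta^2)\sqrt{(\rho_k-\lambda)(\rho_l-\lambda)}$.
Therefore
\[
\|e\|_*^2=(1+O(\theta))\sum_{k\in J}(\rho_k-\lambda)\sigma_k|a_k|^2,\qquad
u^{\HH}F'(\lambda)u=(1+O(\theta))\sum_{k\in J}\sigma_k|a_k|^2.
\]
By the second relation, the linear map $u\mapsto(a_k)_{k\in J}$ is injective, and hence bijective.
The Courant--Fischer principle gives (e).
\end{proof}

\end{document}
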